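\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathrm{e}}

\title{A Short Proof of a Corrected Separation Principle for Event-Triggered Prescribed-Time Consensus Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Ye and Wen recently stated a separation principle for event-triggered prescribed-time tracking in multi-agent systems (MASs) whose nonlinearities have triangular linear growth. As printed, their theorem is false: its triggering rule can produce Zeno behavior, and its bounds omit part of the initial error. This paper corrects both points and gives a short proof of the resulting theorem. The plant, the observers, the feedback law and the full ranges of both gains are retained. The triggering rule receives a dwell time, together with either a lower threshold or a time-out, all determined by the system order and the controller gain. In scaled coordinates and logarithmic time the closed loop is a stable cascade with an integrable perturbation, so variation of constants and Gronwall's inequality suffice. The same proof covers finitely many denial-of-service (DoS) attacks, without a duty-cycle constraint, provided that they end before the deadline. This proviso is necessary for convergence of the distributed observer.
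\end{abstract}

\section{Introduction}

A separation principle lets one tune a controller and an observer one at a time and then connect them. In prescribed-time control this is delicate, because both gains are unbounded near the deadline. \citet{HK} treated linear systems under a relation between the growth rates of the two gains. \citet{ZS} used parametric Lyapunov equations (PLEs) for output feedback of nonlinear systems with linear growth, and \citet{YS} combined PLEs with matrix pencils to make the two gains independent for a single plant.

The closest work is \citet{CYW}, whose Theorems~1 and~2 state such a principle for leader-following MASs with event-triggered inputs, without and with DoS attacks. Their argument differentiates a composite Lyapunov function, bounds its cross terms by block matrix pencils, differentiates the triggering function, and adds a switched Lyapunov analysis for the attacks.

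Two obstacles prevent any proof of those statements as printed. First, the triggering threshold vanishes with the tracking error even when the observation error does not, so events can accumulate before the deadline. Second, the claimed bounds force certain errors to stay at zero if they start there, which the remaining observer errors do not allow. Proposition~\ref{prop} gives explicit counterexamples. We therefore repair the triggering rule and state the bounds in terms of the full initial error.

The tools of our proof are known. State scaling with a change of time appears in \citet{CUB} and \citet{KKK}, and a cascade view of prescribed-time cooperative control in \citet{Zuo}. The treatment of integrable perturbations is classical \citep{Bellman}. Relative thresholds were analyzed by \citet{Tabuada}, and their fragility by \citet{BH}. Enforcing a waiting time is an established remedy \citep{APDN}. \citet{Haimovich} discuss samples that accumulate at a prescribed deadline.

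The contributions are the following.
\begin{enumerate}
\item[$i)$] The corrected separation principle is proved for every system order, every unknown growth rate and all gains allowed in \citet{CYW}. Taking the \emph{estimated} tracking error as a coordinate reduces the proof to three scalar estimates. No composite Lyapunov function or block matrix pencil is needed.
\item[$ii)$] The network enters through a single inequality. Consequently, the case of finitely many attacks ending before the deadline follows in a few lines.
\item[$iii)$] Counterexamples show that the triggering rule and the measure of the initial error must both be changed.
\end{enumerate}

\textit{Notations:} $|\cdot|$ is the Euclidean norm, and $|v|_P=(v^\top Pv)^{1/2}$ for a symmetric positive definite (SPD) matrix $P$. The matrix $A\in\mathbb R^{n\times n}$ has ones on its superdiagonal and zeros elsewhere, $B=[0,\dots,0,1]^\top$ and $C=[1,0,\dots,0]$. We put $D=\operatorname{diag}\{n,\dots,1\}$ and $\Lambda_\omega=\operatorname{diag}\{\omega^n,\dots,\omega\}$ for $\omega>0$, so that
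\begin{equation}\label{scale}
\Lambda_\omega A=\omega A\Lambda_\omega,\qquad \Lambda_\omega B=\omega B,\qquad C\Lambda_\omega=\omega^nC .
\end{equation}
The deadline is $T>0$, and
\[
\alpha(t)=\frac1{T-t},\qquad s(t)=\ln\frac{T}{T-t},\qquad t\in[0,T).
\]
Signals are regarded as functions of $t$ or of $s\in[0,\infty)$. A dot means $d/dt$ and a prime means $d/ds=\alpha^{-1}d/dt$. Note that $\alpha^{-1}=T\ee^{-s}$.

\section{Preliminaries}

\subsection{Properties of the PLEs}

For $\omega>0$, the two PLEs are
\begin{align}
A^\top P(\omega)+P(\omega)A-P(\omega)BB^\top P(\omega)&=-\omega P(\omega),\label{ple1}\\
AQ(\omega)+Q(\omega)A^\top-Q(\omega)C^\top CQ(\omega)&=-\omega Q(\omega).\label{ple2}
\end{align}
Written for $P(\omega)^{-1}$ and $Q(\omega)^{-1}$, they are the Lyapunov equations for the controllability and observability Gramians of $(-A-\frac\omega2I,B,C)$. Hence each has exactly one SPD solution. Write $P=P(1)$, $Q=Q(1)$ and $S=Q^{-1}$. Substitution, using \eqref{scale}, gives
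\begin{equation}\label{PQ}
P(\omega)=\omega^{-1}\Lambda_\omega P\Lambda_\omega,\qquad
Q(\omega)=\omega^{2n+1}\Lambda_\omega^{-1}Q\Lambda_\omega^{-1}.
\end{equation}
Let $\xi\ge0$ be the least number with $DP+PD\le(2+\xi)P$. It depends only on $n$ and equals the constant $\xi_i$ of \citet{CYW}. The next lemma recasts known PLE properties \citep{Zhou,ZS}. We include the trace argument for completeness.

\begin{lemma}\label{lem}
One has $B^\top PB=n$. For $\gamma_c,\gamma_o>0$, define
\begin{align*}
F&=D+\gamma_c\big(A-\tfrac12BB^\top P\big),&\lambda_c&=\tfrac12(\gamma_c-2-\xi),\\
G&=D+\gamma_o\big(A-\tfrac12QC^\top C\big),&\lambda_o&=\tfrac12\big(\gamma_o-2n-1+\tfrac1n\big).
\end{align*}
Then $|\ee^{Fs}v|_P\le\ee^{-\lambda_cs}|v|_P$ and $|\ee^{Gs}v|_S\le\ee^{-\lambda_os}|v|_S$ for all $s\ge0$ and $v\in\mathbb R^n$.
\end{lemma}

\begin{proof}
Multiplying \eqref{ple1} at $\omega=1$ by $P^{-1}$ and taking traces gives $B^\top PB=n$. The PLEs also give
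\[
F^\top P+PF=DP+PD-\gamma_cP,\qquad G^\top S+SG=DS+SD-\gamma_oS .
\]
It therefore suffices to show that $R:=(2n+1)S-DS-SD\ge S/n$.

The Gramian is $S=\int_0^\infty\ee^{-\tau}yy^\top d\tau$, where $y=\ee^{-A^\top\tau}C^\top$ has entries $(-\tau)^{j-1}/(j-1)!$. Since $R_{jk}=(j+k-1)S_{jk}$, we have $R=\int_0^\infty\tau\ee^{-\tau}yy^\top d\tau>0$. Integrating the derivative of $\tau\ee^{-\tau}yy^\top$ yields $S=R+A^\top R+RA$. Thus the eigenvalues of $R^{-1}S$, which are positive, sum to $n$. Hence $S\le nR$.
\end{proof}

\subsection{System model}

The leader and the followers $i=1,\dots,N$ obey
\begin{equation}\label{plant}
\dot x_0=Ax_0+f_0(t,x_0),\qquad \dot x_i=Ax_i+Bu_i+f_i(t,x_i),\qquad y_i=Cx_i .
\end{equation}
Each $f_j$ is piecewise continuous in $t$ and Lipschitz in the state.

\begin{assumption}\label{growth}
For each follower $i$ there is an unknown constant $\theta_i$ such that, for $j\in\{0,i\}$, $t\in[0,T)$ and $v\in\mathbb R^n$,
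\[
\big|f_{j,m}(t,x_0(t)+v)-f_{0,m}(t,x_0(t))\big|\le\theta_i(|v_1|+\dots+|v_m|),\qquad m=1,\dots,n.
\]
\end{assumption}

This is the growth condition of \citet{CYW}, required here only when one argument lies on the leader's trajectory.

\subsection{Graph theory}

The weights $a_{ij}\ge0$ describe a directed graph on $\{0,\dots,N\}$, with $a_{ij}>0$ when $i$ receives information from $j$.

\begin{assumption}\label{tree}
When there is no attack, every follower can be reached from the leader along a directed path.
\end{assumption}

Under this assumption,
\begin{equation}\label{maxpr}
v_0=0\ \text{ and }\ \sum_{j=0}^Na_{ij}(v_i-v_j)=0\ \ (1\le i\le N)\quad\Longrightarrow\quad v_1=\dots=v_N=0 .
\end{equation}
Indeed, if a component attains its maximum or minimum at a follower, it does so at all in-neighbors of that follower, and hence at the leader.

\section{Event-triggered tracking through a perturbed cascade}

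Put $r_i=\gamma_{ci}\alpha$ and $\varrho=\gamma_o\alpha$. The observers and the feedback law below are those of \citet{CYW}, where the followers likewise share one value of $\gamma_o$.

\subsection{Hybrid observer}

Follower $i$ estimates $x_0$ by $\varepsilon_i$ and $x_i$ by $\hat x_i$. With $\varepsilon_0=x_0$,
\begin{gather}
\sum_{j=0}^Na_{ij}\Big[\dot\varepsilon_i-\dot\varepsilon_j+\frac\varrho2(\varepsilon_i-\varepsilon_j)\Big]=0,\label{dist}\\
\dot{\hat x}_i=A\hat x_i+Bu_i+\tfrac12Q(\varrho)C^\top(y_i-C\hat x_i)+f_0(t,\varepsilon_i).\label{local}
\end{gather}
Define
\[
\tilde x_i=x_i-x_0,\qquad e_i=x_i-\hat x_i,\qquad \zeta_i=\varepsilon_i-x_0,\qquad \nu_i=\hat x_i-\varepsilon_i,
\]
so that $\tilde x_i=\nu_i+e_i+\zeta_i$. Applying \eqref{maxpr} to $v_i=\dot\zeta_i+\frac\varrho2\zeta_i$ gives
\begin{equation}\label{zeta}
\dot\zeta_i=-\tfrac\varrho2\zeta_i,\qquad \zeta_i=\ee^{-\gamma_os/2}\zeta_i(0).
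\end{equation}

\begin{definition}\label{def}
Let $E_i=|\tilde x_i(0)|+|e_i(0)|+|\zeta_i(0)|$. Prescribed-time consensus tracking holds if there is a class $\mathcal{KL}$ function $\beta$ with $|\tilde x_i(t)|\le\beta(E_i,s(t))$ for all $i$, all initial errors and all $t\in[0,T)$.
\end{definition}

\subsection{Event-triggered output-feedback controller}

Fix a follower and omit its index from its update times $0=t_0<t_1<\cdots$. With $K_i(t)=B^\top P(r_i(t))$, the input and the triggering function on $[t_k,t_{k+1})$ are
\begin{align}
u_i&=-\tfrac12K_i(t_k)\nu_i(t_k),\label{u}\\
\Psi_i&=\big|K_i(t_k)\big(\nu_i-\nu_i(t_k)\big)\big|^2+\big|\big(K_i-K_i(t_k)\big)\nu_i\big|^2.\notag
\end{align}
\citet{CYW} use the rule
\begin{equation}\label{old}
t_{k+1}=\inf\{t>t_k:\ 2\Psi_i\ge V_{ci}\},\qquad V_{ci}=r_i\tilde x_i^\top P(r_i)\tilde x_i,
\end{equation}
which fails by Proposition~\ref{prop}(a).

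To repair it, let $V_i$ be either $V_{ci}$ or $r_i\nu_i^\top P(r_i)\nu_i$. The second choice has the advantage that the follower can compute it. Take $F$ from Lemma~\ref{lem} with $\gamma_c=\gamma_{ci}$, put $\ell=|B^\top PFP^{-1/2}|$, and choose $0<h_0\le h$ with
\begin{equation}\label{h}
\ell\,h\,\ee^{n\gamma_{ci}h}\le\frac1{2\sqrt n}.
\end{equation}
This choice involves only $n$ and $\gamma_{ci}$. Writing $s_k=s(t_k)$ and $\inf\emptyset=\infty$, use either of the rules
\begin{align}
s_{k+1}&=\inf\{s\ge s_k+h_0:\ 8n\Psi_i\ge V_i\},\label{ruleA}\\
s_{k+1}&=\min\big\{s_k+h,\ \inf\{s\ge s_k+h_0:\ 2\Psi_i\ge V_i\}\big\}.\label{ruleB}
\end{align}
The first lowers the threshold. The second keeps the test in \eqref{old} and adds a time-out. We use only two properties that they share: $s_{k+1}\ge s_k+h_0$, and
\begin{equation}\label{alt}
\text{at each }s\in[s_k,s_{k+1}),\qquad 8n\Psi_i\le V_i\quad\text{or}\quad s-s_k\le h .
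\end{equation}

\subsection{Consensus tracking without DoS attacks}

\begin{theorem}[Corrected separation principle]\label{thm1}
Under Assumptions~\ref{growth} and~\ref{tree}, apply \eqref{dist}, \eqref{local} and \eqref{u} to the MAS \eqref{plant}, with rule \eqref{ruleA} or \eqref{ruleB} subject to \eqref{h}. Let the gains be chosen independently from
\begin{equation}\label{gains}
\gamma_{ci}>4+2\xi,\qquad \gamma_o>2n+1-\frac1n .
\end{equation}
Then:
\begin{enumerate}
\item[$i)$] $e_i,\zeta_i\to0$ as $t\to T$, and consensus tracking holds in the sense of Definition~\ref{def}.
\item[$ii)$] The solution exists on $[0,T)$ and has no Zeno behavior there: a follower updates at most $1+s(t)/h_0$ times in $[0,t]$.
\item[$iii)$] Whenever $0<\mu<\min\{\frac14(\gamma_{ci}-4-2\xi),\ \frac12(\gamma_o-2n-1+\frac1n)\}$, there is a constant $M_i$, independent of the initial errors, such that on $[0,T)$
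\[
|\tilde x_i|+|e_i|+|\zeta_i|\le M_i(T-t)^{1+\mu}E_i,\qquad |u_i|\le M_i(T-t)^{\mu}E_i .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We treat existence first and convergence second.

\textbf{Part 1.} The estimates $\varepsilon_i$ are determined by \eqref{zeta}. Between updates the input is constant, and the equations for $x_i$ and $\hat x_i$ are Lipschitz in the state on compact subintervals of $[0,T)$. Since $s_k\ge kh_0$, claim $ii)$ follows.

\textbf{Part 2.} Fix a follower and drop its index where possible. The letter $c$ denotes constants depending only on $n,T,\theta_i,\gamma_c,\gamma_o,h,\mu$. The choice of $\mu$ gives
\[
\lambda_c-\mu>\gamma_c/4,\qquad \mu<\gamma_c/4,\qquad \mu<\lambda_o\le\gamma_o/2-n .
\]
Hence, by \eqref{zeta},
\begin{equation}\label{q}
q:=\alpha^n|\zeta|+\alpha^{n-1}|\dot\zeta|\le cE\ee^{-\mu s}.
\end{equation}
Nothing else about the distributed observer is used below.

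\textbf{Step 1: the cascade.} Put $\phi=f_i(t,x_i)-f_0(t,x_0)$ and $\phi_0=f_0(t,\varepsilon)-f_0(t,x_0)$. From \eqref{plant} and \eqref{local},
\begin{align*}
\dot\nu&=A\nu+Bu+\tfrac12Q(\varrho)C^\top Ce+A\zeta+\phi_0-\dot\zeta,\\
\dot e&=\big(A-\tfrac12Q(\varrho)C^\top C\big)e+\phi-\phi_0 .
\end{align*}
Set $z=\Lambda_r\nu$ and $w=\Lambda_\varrho e$, and let $d=B^\top P(z-z(s_k))$ on $[s_k,s_{k+1})$. By \eqref{scale} and \eqref{PQ}, we have $K\nu=B^\top Pz$, so $u=\frac12(d-B^\top Pz)$, and
\begin{equation}\label{cascade}
z'=Fz+\tfrac{\gamma_c}2Bd+p,\qquad w'=Gw+g,
\end{equation}
where
\[
p=\tfrac{\gamma_o}2\Lambda_{\gamma_c/\gamma_o}QC^\top Cw+\alpha^{-1}\Lambda_r(A\zeta+\phi_0-\dot\zeta),\qquad
g=\alpha^{-1}\Lambda_\varrho(\phi-\phi_0).
\]
The matrices $\Lambda_r$, $\Lambda_\varrho$, $\Lambda_\alpha$ differ by constant diagonal factors. Since $\alpha\ge1/T$, we have $\alpha^{n+1-m}\le c\,\alpha^{n+1-l}$ for $l\le m$. Assumption~\ref{growth} therefore gives $|\Lambda_\alpha\phi|\le c|\Lambda_\alpha\tilde x|$ and $|\Lambda_\alpha\phi_0|\le c|\Lambda_\alpha\zeta|\le cq$. With $\tilde x=\nu+e+\zeta$, this yields
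\begin{equation}\label{pg}
|p|\le c(|w|+q),\qquad |g|\le c\,\ee^{-s}(|z|+|w|+q).
\end{equation}
It remains to bound the finite, nondecreasing functions
\[
Z(s)=\max_{0\le\tau\le s}\ee^{\mu\tau}|z(\tau)|_P,\qquad W(s)=\max_{0\le\tau\le s}\ee^{\mu\tau}|w(\tau)|_S .
\]

\textbf{Step 2: the holding error.} We claim that
\begin{equation}\label{d}
\ee^{\mu s}|d(s)|\le\frac{Z(s)}{2\sqrt n}+c\big(W(s)+E\big).
\end{equation}
Since $d=K(t_k)(\nu-\nu(t_k))+(K-K(t_k))\nu$, we have $d^2\le2\Psi$. By \eqref{PQ}, $\sqrt V$ equals $|\Lambda_r\tilde x|_P$ or $|z|_P$, so $\sqrt V\le|z|_P+c(|w|+q)$. This proves \eqref{d} in the first case of \eqref{alt}.

In the second case, $d(s_k)=0$ and $d'=\frac{n\gamma_c}2d+B^\top P(Fz+p)$. Integrating over a length at most $h$, and using $\mu\le n\gamma_c/2$, gives
\[
\ee^{\mu s}|d(s)|\le h\,\ee^{n\gamma_ch}\big[\ell Z(s)+c(W(s)+E)\big].
\]
Now \eqref{d} follows from \eqref{h}.

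\textbf{Step 3: closing the loop.} Apply variation of constants to the first equation of \eqref{cascade}. Lemma~\ref{lem}, the identity $|B|_P=\sqrt n$, and \eqref{q}, \eqref{pg}, \eqref{d} give
\[
Z\le|z(0)|_P+\frac1{\lambda_c-\mu}\Big[\frac{\gamma_c}4Z+c(W+E)\Big].
\]
As $\gamma_c/4<\lambda_c-\mu$, it follows that $Z\le c(W+E)$. Variation of constants in the second equation, with $\mu<\lambda_o$, then gives
\[
W(s)\le|w(0)|_S+\int_0^s\ee^{\mu\tau}|g(\tau)|_S\,d\tau\le cE+c\int_0^s\ee^{-\tau}W(\tau)\,d\tau .
\]
Since $\ee^{-\tau}$ is integrable, Gronwall's inequality yields $W\le cE$. Hence $Z\le cE$, and by \eqref{q} and \eqref{d},
\[
|\Lambda_\alpha\tilde x|+|\Lambda_\alpha e|+|\Lambda_\alpha\zeta|+|u|\le cE\ee^{-\mu s}.
\]
Finally, $|v|\le c(T-t)|\Lambda_\alpha v|$ for every $v$, and $\ee^{-s}=(T-t)/T$. This proves $iii)$, which implies $i)$.
\end{proof}

The proof shows why the gains separate. The observer acts on the controller through $p$, with a finite gain whose size is irrelevant. The only path back is $g$, which carries the integrable factor $\ee^{-s}$.

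\begin{remark}
The ranges \eqref{gains} contain those of \citet{CYW}, who also require $\gamma_{ci}>T$. Their bounds use $|\chi_i(0)|$ in place of $E_i$, where $\chi_i=[\tilde x_i^\top,(e_i+\zeta_i)^\top]^\top$, and their definition of tracking uses $|\tilde x_i(0)|$. Theorem~\ref{thm1} gives the first form when $\zeta_i(0)=0$, and the second when also $e_i(0)=0$. By Proposition~\ref{prop}, neither holds in general.
\end{remark}

\begin{remark}
Updates may accumulate at $T$ itself, and the inter-event bound asserted in \citet{CYW} also tends to zero there. This cannot be avoided in general. After a last update, $iii)$ would force $u_i=0$. For $f_i=f_0=0$, convergence would then require $\tilde x_i$ to be exactly zero at that update.
\end{remark}

\section{Extension to DoS attacks}

\subsection{Denial-of-service attacks}

All links fail on a set $\Phi_{\mathcal D}\subset[0,T)$, where $T$ now stands for the extended deadline $t_{Fc}$ of \citet{CYW}.

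\begin{assumption}\label{dos}
The set $\Phi_{\mathcal D}$ is a finite union of intervals.
\end{assumption}

This follows from the usual bound on the attack frequency \citep{DT}, which \citet{CYW} assume. On $\Phi_{\mathcal D}$, equation \eqref{dist} is replaced by
\begin{equation}\label{pred}
\dot\varepsilon_i=A\varepsilon_i+f_0(t,\varepsilon_i).
\end{equation}
Their analysis uses the error equation $\dot\zeta_i=A\zeta_i$, which amounts to evaluating $f_0$ at $x_0$. The proof below covers both versions.

\subsection{Consensus tracking under DoS attacks}

\begin{theorem}[Corrected separation principle under DoS attacks]\label{thm2}
In the setting of Theorem~\ref{thm1}, let Assumption~\ref{dos} hold and use \eqref{pred} during attacks. Put $t_*=\sup(\Phi_{\mathcal D}\cup\{0\})$.
\begin{enumerate}
\item[(a)] If $t_*<T$, then $i)$--$iii)$ hold with the same gains and exponents. The constants depend on the attacks only through $t_*$.
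\item[(b)] If $t_*=T$ and $\zeta_i(0)\ne0$, then $\zeta_i$ does not tend to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
On $\Phi_{\mathcal D}$, Assumption~\ref{growth} gives $|\dot\zeta_i|\le L|\zeta_i|$ for a constant $L$. Elsewhere $\dot\zeta_i=-\frac\varrho2\zeta_i$. With $J(t)=\int_{[0,t]\setminus\Phi_{\mathcal D}}\alpha(\tau)\,d\tau$, we obtain
\[
\ee^{-LT-\gamma_oJ(t)/2}|\zeta_i(0)|\le|\zeta_i(t)|\le\ee^{LT-\gamma_oJ(t)/2}|\zeta_i(0)|.
\]
If $t_*<T$, then $J(t)\ge s(t)-s(t_*)$. Since $|\dot\zeta_i|\le c\alpha|\zeta_i|$ in both modes, \eqref{q} holds, and the proof of Theorem~\ref{thm1} applies unchanged. If $t_*=T$, then $\Phi_{\mathcal D}$ contains an interval $(T-\delta,T)$. Thus $J$ is bounded, and the lower bound gives (b).
\end{proof}

\begin{remark}
\citet{CYW} discuss placing $t_{Fc}$ in an attack-free interval, which is case (a). Their duty-cycle constraint is then unnecessary. That constraint does not by itself exclude case (b), because a single final attack can be arbitrarily short.
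\end{remark}

\section{Examples}

\subsection{A second-order design}

Take $n=2$, $\gamma_{ci}=15$ and $\gamma_o=10$, the values simulated in \citet{CYW}. Then
\[
P=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad \xi=1+\sqrt2,\qquad B^\top PF=[-13,\,-13],\qquad \ell=13 .
\]
The choices $h_0=h=0.016$ and $\mu=3/2$ are admissible. Under \eqref{ruleA}, each input value is held for more than $1.5\%$ of the remaining time. The errors are $O((T-t)^{5/2})$ and the input is $O((T-t)^{3/2})$.

\subsection{Counterexamples to the printed statement}

\begin{proposition}\label{prop}
Let $N=1$, $T=1$, $f_0=f_1=0$ and $x_0\equiv0$, with no attacks and any gains satisfying \eqref{gains}. Omit the follower's index.
\begin{enumerate}
\item[(a)] Let $n=1$, $\zeta(0)=0$, $e(0)=-1$ and $0<x(0)<\gamma_c/\gamma_o$. Then rule \eqref{old} generates infinitely many events before some time $t^\circ<1$.
\item[(b)] Let $n=2$, $\tilde x(0)=0$ and $e(0)=-\zeta(0)=B$. Then $\chi(0)=0$ but $\chi\not\equiv0$, whatever the input.
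\item[(c)] Let $n=1$, $\tilde x(0)=\zeta(0)=0$ and $e(0)\ne0$. Then $\tilde x\not\equiv0$ under \eqref{u}, for any update rule with $t_1>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Here $P(r)=r$ and $Q(\varrho)=\varrho$. With $m=\gamma_o/2>1$, we have $e=-(1-t)^m$, $\nu=x+(1-t)^m$ and $V_c=r^2x^2$. The function
\[
b(t)=x(0)-\frac{\gamma_c}{\gamma_o}\big(1-(1-t)^m\big)
\]
is decreasing and vanishes at some $t^\circ<1$.

Suppose that $0<x(t_k)\le b(t_k)$, as is the case for $k=0$. Then $V_c(t_k)>0=\Psi(t_k)$, so $t_{k+1}>t_k$. While the input is held,
\[
\dot x=-\frac{\gamma_c\,\nu(t_k)}{2(1-t_k)}\le-\frac{\gamma_c}2(1-t_k)^{m-1}\le\dot b(t).
\]
Without a further update, $x$ would thus reach zero at a time $t'\in(t_k,t^\circ]$. At that time $V_c=0$, whereas $\Psi\ge(r(t')-r(t_k))^2(1-t')^{2m}>0$. By continuity, $t_{k+1}<t'$, and so $0<x(t_{k+1})\le b(t_{k+1})$. By induction, $t_0<t_1<\dots<t^\circ$.

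(b) The equations for $e$ and $\zeta$ do not contain $u$. Since $CB=0$, they give $\dot e(0)+\dot\zeta(0)=AB+\frac{\gamma_o}2B\ne0$.

(c) On $[0,t_1)$ we have $\dot{\tilde x}=\gamma_ce(0)/2\ne0$.
\end{proof}

Parts (a), (b) and (c) contradict, respectively, conclusions $ii)$, $iii)$ and $i)$ of Theorem~1 in \citet{CYW}.

\begin{remark}
Part (a) shows that \eqref{old} must be changed. We do not decide whether a dwell time alone, with the original threshold and no time-out, would suffice. The original argument does not settle this. It needs $\kappa_{ci}=\frac12-(2+\xi_i)/\gamma_{ci}-\kappa_i$ to be positive, whereas the upper left block of its matrix pencil forces $\kappa_i\ge\delta_i/2$, with $\delta_i=B^\top PB=n$.
\end{remark}

\section{Conclusion}

With a repaired triggering rule and bounds in terms of the full initial error, the separation principle of Chen, Ye and Wen holds on all of their gain ranges. It follows from one change of variables, one estimate of the holding error and Gronwall's inequality. Finitely many DoS attacks that end before the deadline change only the constants.

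\end{document}
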